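# Minimax Rates for Bayesian Optimization via One-Dimensional Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

LineBO minimizes a function of $d$ variables by searching along lines through the best point found so far. Its known regret bound after $K$ lines is of order $K^{-2/(d_e-1)}$, where $d_e$ is the effective dimension. We determine the optimal exponent for Matérn kernels of smoothness $\nu>1$. If a minimizer lies in the interior of the domain, the exponent is $\frac{2\nu+d-d_e}{2(d_e-1)}$. Without this assumption it is $\frac{\nu}{d_e-1}$ on every polytope and $\frac{4\nu+d-d_e}{2(d+d_e-2)}$ on the ball, and the smaller of these two is the exact worst case over all convex domains. A single algorithm attains all these rates from noisy evaluations, with no factor $\log K$ and no knowledge of the active subspace or its dimension.

## 1. Introduction

When a machine with many parameters is tuned from noisy measurements, it is convenient to vary its setting along one line at a time. Kirschner et al. (2019) built the LineBO method on this idea and used it to tune a free electron laser. For uniformly random directions and line accuracy $\epsilon$, their Proposition 1 bounds the simple regret after $K$ lines, with probability $1-\delta$, by
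$$O\Big(\big(K^{-1}\log(1/\delta)\big)^{2/(d_e-1)}+\epsilon\Big).\tag{1}$$
The proof waits for a line to enter a quadratic well around a stationary minimizer. It uses only two derivatives and takes no account of the boundary of the domain.

In this work, we find the best rate that any choice of directions can achieve. Lines that miss the well still determine the objective inside it, through polynomial interpolation in the active coordinates. These coordinates are unknown, but they need not be learned in full. We interpolate in a trial subspace and test the most promising prediction. The test either confirms the prediction or reveals a new active direction. To explore the boundary, we aim lines at projections of Gaussian points onto the domain.

### 1.1 Contributions

- We give a LineBO method that improves the exponent in (1) for every $\nu>2$, both for interior minimizers and for arbitrary minimizers on polytopes. It has a guarantee on every convex domain (Theorem 1).
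- We prove matching lower bounds (Theorem 2). For $d>d_e$, the ball is a hardest domain if $d_e\le2\nu+1$, and polytopes are hardest if $d_e\ge2\nu+1$.
- We show that the exponent in (1) cannot be improved by directions that depend only on past incumbents and their values (Theorem 3).
- For interior minimizers with known margin and known $d_e$, a variant is optimal simultaneously in the number of lines and, up to a logarithm, in the number of evaluations (Theorem 4).

### 1.2 Related Work

Random embeddings (Wang et al., 2016) exploit a low effective dimension by searching subspaces of dimension at least $d_e$. Qian et al. (2026) adapt the embedding dimension online. Cartis et al. (2021) analyze random subspaces of any dimension, including lines, for Lipschitz objectives with a strictly feasible minimizer. Like (1), their bounds rest on the probability that one subspace meets a near-optimal set. We know of no earlier improvement of the exponent in (1) for line methods, and of no minimax lower bound for them.

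Active subspaces can also be estimated from gradients (Fornasier et al., 2012; Djolonga et al., 2013; Cartis et al., 2024). We borrow the gradient matrix from this literature. Its guarantees depend on the smallest nonzero eigenvalue of that matrix, and ours do not.

For point evaluations, Matérn rates were studied by Bull (2011) and Scarlett et al. (2017), whose hidden-bump arguments we adapt. Shekhar and Javidi (2020) use local polynomials for kernel bandits. Mayer et al. (2015) hide ridge functions in spherical caps to prove lower bounds for recovery.

Several of our tools are classical. Stable polynomial reproduction is treated by Wendland (2005), and the determinant potential by Abbasi-Yadkori et al. (2011). Sampling a convex body by projecting exterior points goes back to Dudley (1974). Trading the volume of a cap against that of its polar is an idea from polytope approximation (Arya et al., 2019).

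## 2. Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, normalized so that $\mathbb B(0,\rho)\subset\mathcal X\subset\mathbb B(0,1)$, where $\mathbb B$ denotes a closed Euclidean ball. An evaluation at $x$ returns $f(x)$ plus independent centered sub-Gaussian noise. We write $f^*=\min_{\mathcal X}f=f(x^*)$.

**Assumption 1 (RKHS).** For known $\nu>1$ and $B$, the objective is the restriction of a function $F$ with $\|F\|_{H^s(\mathbb R^d)}\le B$, where $s=\nu+d/2$.

Up to a constant, this is a norm bound in the Matérn-$\nu$ RKHS (Wendland, 2005). Fix $\gamma\in(0,1]$ with $\gamma<\nu-1$. By Sobolev embedding, $F$ and $\nabla F$ are bounded and $\nabla F$ is $\gamma$-Hölder. The two derivatives needed for (1) are guaranteed when $\nu>2$.

**Assumption 2 (Effective dimension).** There is an unknown subspace $E$ of dimension $m=d_e\ge2$, with orthogonal projector $P$, such that $f(x)=f(x')$ whenever $x,x'\in\mathcal X$ and $Px=Px'$.

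A *line method* starts at $\hat x_0\in\mathcal X$. In iteration $i$ it chooses a direction $l_i$ using all past data. It then evaluates $f$ only on $\mathcal L_i=(\hat x_{i-1}+\mathbb Rl_i)\cap\mathcal X$ and selects an incumbent $\hat x_i\in\mathcal L_i$. As in the proof of (1), a run has *accuracy* $\epsilon$ if
$$f(\hat x_i)\le\min_{\mathcal L_1\cup\dots\cup\mathcal L_i}f+\epsilon\qquad\text{for all }i.\tag{2}$$

Positive constants $c,C$ may change from line to line. They depend only on $d,\nu,\gamma,B,\mathcal X$, the noise level and, where it appears, the margin $\mu$. The volume $|A|$ of a set is taken in the space under consideration, with counting measure in dimension zero. All polynomials have degree at most $n=\lceil s\rceil$.

## 3. Line Bayesian Optimization with Certificates

Given $K$ and $\epsilon,\delta\in(0,1)$, put
$$N=K/\log(2/\delta),\qquad \tau=\max\{\epsilon,N^{-s}\},\qquad \zeta=\tau/\log(1/\tau).$$
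We assume that $\tau$ is below a small constant, so that $N$ is large. Otherwise our regret bound is trivial, since $f$ is bounded, and any directions may be used.

For a subspace $V$ with orthogonal projector $Q$, define a cylinder and its error scale by
$$\mathcal C_V(y,h)=\{x\in\mathcal X:|Q(x-y)|\le h\},\qquad \omega_V(y,h)=h^s\,|\mathcal C_V(y,h)|^{-1/2}.$$
For $h\le1$ the cylinder contains $(1-h/2)y+(h/2)\mathbb B(0,\rho)$. Hence
$$|\mathcal C_V(y,h)|\ge ch^d,\qquad \omega_V(y,h)\le Ch^\nu.\tag{3}$$
Let $M=\binom{n+d}{d}$ and $h_0=\rho/(4n+4)$, and let $\Lambda\ge1$ be the constant of Lemma 4 in the appendix.

**Definition 1 (Certificate).** A $V$-certificate for $y\in\mathcal X$ of radius $h\in[\tau,h_0]$ consists of points $x_1,\dots,x_M\in\mathcal C_V(y,h)$, offsets $u_i\in V$ and real weights $w_i$ such that
$$|u_i-Q(x_i-y)|\le\tau,\qquad \|w\|_1\le\Lambda,\qquad \sum_iw_iq(u_i)=q(0)\ \text{ for all polynomials }q.$$

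A certificate predicts $f(y)$ by $\sum_iw_if(x_i)$. The prediction can fail if $f$ varies along $V^\perp$, but a few comparisons detect this.

**Lemma 1 (Test).** From any $V$-certificate one can draw a random list of $O(\log(1/\tau))$ pairs $x,x'\in\mathcal X$ with $Qx=Qx'$ such that
$$\Big|f(y)-\sum_iw_if(x_i)\Big|\le C\big(\tau+\Delta\log(1/\tau)\big)+Z.$$
Here $\Delta$ is the largest value of $|f(x)-f(x')|$ on the list, and $Z\ge0$ is a random variable with $\mathbb EZ\le C_0\,\omega_V(y,h)$. The constant $C_0$ depends only on $d,\nu,B,\rho$.

**Lemma 2 (New direction).** Suppose that $x,x'\in\mathcal X$, $Qx=Qx'$ and $|f(x)-f(x')|\ge\zeta$. From $O(\log(1/\tau))$ values of $f$, each measured to within $c\zeta^{2+2/\gamma}$, one can compute a vector $g$ with
$$|g|\le C,\qquad |(I-P)g|\le\zeta^2,\qquad |(I-Q)g|\ge\zeta/4.$$

On every line, our method computes an estimate $\tilde f$ with uniform error at most $\epsilon/2$ (Section 4.1). The incumbent is the point with the lowest estimate recorded so far, which ensures (2). To measure $f$ at a prescribed point, the method spends one iteration on a line through that point and the incumbent. The *score* of a certificate is
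$$\sum_iw_i\tilde f(x_i)+2C_0\,\omega_V(y,h).$$
Let $\pi$ be the Euclidean projection onto $\mathcal X$, and let $J=\lceil C\log(1/\tau)\rceil$ with $C$ large.

> **Algorithm 1 (LineBO with certificates)**
>
> *Exploration.* Search $\lfloor K/4\rfloor$ lines with uniformly random directions. Then search $\lfloor K/4\rfloor$ *aimed* lines, each passing through $\pi(G)$ for a fresh $G\sim\mathcal N(0,I_d)$.
>
> *Verification.* Set $\Gamma=0$ and repeat for at most $J$ rounds:
>
> 1. Let $V$ be the span of the eigenvectors of $\Gamma$ with eigenvalue above $\zeta^2$.
> 2. Among the $V$-certificates whose points $x_i$ lie on exploration lines, choose one with score within $\tau$ of the infimum. Let $y$ be the point it certifies.
> 3. Draw $\lceil\log_2(3J/\delta)\rceil$ independent lists from Lemma 1, and measure $f$ at their points to within $\zeta/2$.
> 4. If the measurements of some pair differ by more than $2\zeta$, obtain $g$ from Lemma 2 and add $gg^\top$ to $\Gamma$. Otherwise search a line through $y$ and leave the loop.
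>
> Use arbitrary directions in the remaining iterations.

## 4. Convergence Analysis

### 4.1 Sample Complexity of One Line

Split the line into intervals of length at most $c\epsilon^{1/\nu}$ and interpolate at $n+1$ equally spaced nodes in each. By Lemma 3 in the appendix, with $V=\mathbb R^d$, the interpolation error is at most $\epsilon/4$. Average $C\epsilon^{-2}\log(2K/(\epsilon\delta))$ evaluations at each node, and treat the point measurements in the same way at their own accuracies. By a union bound, all estimates of the run are then accurate with probability at least $1-\delta/3$.

In total, Algorithm 1 uses $\tilde O(K\epsilon^{-2-1/\nu}+\epsilon^{-4-4/\gamma})$ evaluations. Neither exponent depends on the dimension.

### 4.2 Global Convergence and Subspace Adaptation

**Theorem 1 (Global convergence).** Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies (2) and
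$$f(\hat x_K)-f^*\le C\left(\Big(\frac{\log(2/\delta)}{K}\Big)^{\alpha}+\epsilon\right),$$
where $\alpha$ is given by the following table.

| Case | Hypothesis | Exponent |
|---|---|---|
| (a) | $\mathbb B(x^*,\mu)\subset\mathcal X$ for some minimizer $x^*$ | $\alpha_a=\dfrac{2\nu+d-m}{2(m-1)}$ |
| (b) | $\mathcal X$ is a polytope | $\alpha_b=\dfrac{\nu}{m-1}$ |
| (c) | $\mathcal X=\mathbb B(0,1)$ | $\alpha_c=\dfrac{4\nu+d-m}{2(d+m-2)}$ |
| (d) | none | $\min\{\alpha_b,\alpha_c\}$ |

The proof is in Appendix A.1. The algorithm does not use $m$, $E$ or $\mu$.

For $\nu>2$ we have $\alpha_a\ge\alpha_b>2/(m-1)$. For example, take $\nu=5/2$ and the dimensions $d=20$, $m=6$ of a benchmark of Kirschner et al. The exponent for interior minimizers rises from $2/5$ to $19/10$. It grows with $d$ because Assumption 1 imposes $\nu+d/2$ derivatives on a function of only $m$ variables.

For $d>m$, the exponent $\alpha_c$ is a weighted mean of $\alpha_b$ and $1/2$. The minimum in (d) therefore changes branch at $m=2\nu+1$.

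### 4.3 Lower Bounds

In this section $\hat x_0=0$, $K$ is large, and $\mu\le\rho/2$ in case (a).

**Theorem 2 (Optimality).** Consider case (a) on any domain, case (b) on any polytope, or case (c). There is $c>0$ such that the following holds for $\epsilon\le cK^{-\alpha}$. For every randomized line method, even one that observes $f$ exactly on its lines, there is an $f$ satisfying the hypotheses of that case for which, with probability at least $1/2$, either (2) fails or
$$f(\hat x_K)-f^*\ge cK^{-\alpha}.$$
In case (a), the regret bound itself holds with probability at least $1/2$, even if the lines need not contain the incumbent.

Thus none of the four exponents can be increased. Moreover, (1) cannot hold uniformly over the RKHS ball without a condition on the domain or the minimizer. On the ball with $\nu=5/2$, $d=12$ and $m=2$, the optimal exponent is $5/6$, whereas (1) would give $2$.

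The improvement over (1) requires using more of each line than its minimizer.

**Theorem 3 (Incumbents alone).** Suppose that lines are solved exactly, with ties resolved in favor of the incumbent. Suppose also that the directions depend only on past incumbents, their values and independent randomness. Then some $f$ in case (a) has regret at least $cK^{-2/(m-1)}$ with probability at least $1/2$.

Both results are proved in Appendix A.2.

### 4.4 Lines and Evaluations Together

Let $\beta=\nu+(d-m)/2$ and $\mathcal X'=\{x:\mathbb B(x,\mu/4)\subset\mathcal X\}$.

**Theorem 4 (Joint optimality).** In case (a), let $m$ and $\mu\le\rho/2$ be known and let $\epsilon$ be small. There is a line method on $\mathcal X'$ that, with probability at least $1-\delta$, has accuracy $\epsilon$ and regret at most $C\epsilon$. It uses
$$O\big(\epsilon^{-(m-1)/\beta}\log\tfrac2\delta\big)\ \text{lines}\qquad\text{and}\qquad O\big(\epsilon^{-2-m/\beta}\log\tfrac2\delta\,\log\tfrac{2}{\epsilon\delta}\big)\ \text{evaluations}.$$
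Under Gaussian noise, every algorithm that attains regret $\epsilon$ with probability $2/3$ on this class needs $c\epsilon^{-2-m/\beta}$ evaluations.

The number of lines is optimal by Theorem 2. In this setting, the restriction to lines therefore costs at most a logarithmic factor in evaluations. See Appendix A.3 for the proof.

## 5. Practical Considerations

**Directions.** On a box, an aimed line passes through a clipped Gaussian vector. The first quarter of Algorithm 1 is LineBO with uniform directions, and the proof of case (a) uses no other exploration lines. Verification adds only $O(\log^3N\,\log(2/\delta))$ lines.

**Limitations.** Our bounds count lines and evaluations. Minimizing the score is a multivariate problem, and we make no claim about its running time. As in (1), the constants depend on $d$. The lower bounds concern fixed confidence, and safety constraints are not treated.

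## 6. Conclusion

We determined the optimal global rate of LineBO for Matérn objectives with unknown effective dimension: for interior minimizers, on polytopes, on the ball, and in the worst case over convex domains. Random exploration followed by a short verification stage attains it in each case.

## A. Proofs of Theoretical Results

Put $\kappa=m-1$ in cases (a) and (b), and $\kappa=(d+m-2)/2$ in cases (c) and (d). Let $H=1$, $h$, $\sqrt h$ in cases (a), (b), (c), respectively. In these three cases,
$$h^{s-m/2}H^{-(d-m)/2}=h^{\kappa\alpha}.\tag{4}$$

### A.1 Global Convergence

We need three more lemmas. A *stencil* is a finite family of weights $w_i$ and nodes $u_i\in\mathbb R^d$ with $\sum_iw_iq(u_i)=0$ for all polynomials $q$.

**Lemma 3 (Random translates).** Let the nodes of a stencil have diameter at most $h$. Let $V$ be a subspace of dimension $j$, and let $W$ be uniform on a set $A\subset V^\perp$ of positive finite volume. Then
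$$\mathbb E\Big|\sum_iw_iF(u_i+W)\Big|\le C\|w\|_1h^{s-j/2}|A|^{-1/2}.$$

**Lemma 4 (Stable weights).** There are $\Lambda\ge1$ and $c_0\in(0,1/2]$, depending only on $d,n,\rho$, with the following property. For $y\in\mathcal X$ and $h\le1$ there are points $\bar x_1,\dots,\bar x_M\in\mathbb B(y,h/2)$ with $\mathbb B(\bar x_i,c_0h)\subset\mathcal X$. For any choice of $x_i'\in\mathbb B(\bar x_i,c_0h)$, there are weights with $\|w\|_1\le\Lambda$ and $\sum_iw_iq(x_i')=q(y)$ for all polynomials $q$.

**Lemma 5 (Hitting a cylinder).** Let $a,x\in\mathcal X$ and $0<r\le1$. A line through $a$ meets $\mathcal C_E(x,r)$ with probability at least

1. $cr^{m-1}$, if its direction is uniform and $\mathbb B(x,\mu/2)\subset\mathcal X$;
2. $cr^{m-1}$, if it is aimed and $\mathcal X$ is a polytope;
3. $c\max\{r^{(d+m-2)/2},\ r^{d+m-1}/|\mathcal C_E(x,r)|\}$, if it is aimed.

We first deduce the theorem and then prove the five lemmas.

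**Proof of Theorem 1.** We discard the event, of probability at most $\delta/3$, that some estimate is inaccurate.

*Step 1: verification is short.* The space $V^\perp$ is spanned by eigenvectors of $\Gamma$ with eigenvalue at most $\zeta^2$. By Lemma 2, each update therefore multiplies $\det(I+\Gamma/\zeta^2)$ by
$$1+g^\top(\zeta^2I+\Gamma)^{-1}g\ge1+\frac{|(I-Q)g|^2}{2\zeta^2}\ge\frac{33}{32}.$$
After $k$ updates the determinant is at most $(1+Ck/\zeta^2)^d$. Hence there are fewer than $J$ updates, and some certificate is accepted. The number of verification lines is at most
$$CJ\log(3J/\delta)\log(1/\tau)\le C\log^3N\,\log(2/\delta)\le K/2,$$
because $N$ is large.

In any round, a unit vector $v\in V$ is a combination of the stored vectors $g$ whose coefficient vector has norm $(v^\top\Gamma^+v)^{1/2}\le1/\zeta$. Each stored vector is within $\zeta^2$ of $E$. Since $\tau$ is small,
$$\|Q(I-P)\|=\|(I-P)Q\|\le\sqrt J\,\zeta\le\tau/2.\tag{5}$$

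*Step 2: the accepted score bounds the objective.* By Markov's inequality, each list has $Z\le2C_0\omega_V(y,h)$ with conditional probability at least $1/2$. Except with probability $\delta/3$, every round contains such a list. In the accepting round, all lists have $\Delta\le3\zeta$. Lemma 1 and (2) give
$$f(\hat x_K)\le f(y)+\epsilon\le\text{accepted score}+C\tau.\tag{6}$$

*Step 3: choice of scale.* Write $v(h)=|\mathcal C_E(x^*,h)|$. Put $p(h)=h^\kappa$ in cases (a)–(c), and $p(h)=\max\{h^\kappa,h^{d+m-1}/v(h)\}$ in case (d). We claim that
$$\omega_E(x^*,h)\le Cp(h)^\alpha\qquad(0<h\le1).\tag{7}$$

In cases (a)–(c), by (4), it suffices to show $v(h)\ge ch^mH^{d-m}$. This follows from the margin in (a) and from (3) in (b). In (c), the cylinder contains all points $(1-h/2)Px^*+u+u'$ with $u\in E$, $|u|\le h/4$, $u'\in E^\perp$ and $|u'|\le\sqrt h/2$.

In case (d), if $v(h)\ge h^{(d+m)/2}$, then $\omega_E(x^*,h)\le h^{\kappa\alpha_c}\le p(h)^\alpha$. Otherwise $v(h)\in[ch^d,h^{(d+m)/2}]$. For fixed $h$, the ratio
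$$\frac{h^sv^{-1/2}}{(h^{d+m-1}/v)^\alpha}$$
is monotone in $v$. At the endpoints of the interval it equals $Ch^{(m-1)(\alpha_b-\alpha)}$ and $h^{\kappa(\alpha_c-\alpha)}$. Both are bounded, which proves (7).

Let $h$ be the least number at least $\tau$ with $p(h)\ge C_1/N$, where $C_1$ is a large constant. Since $p(h)\ge h^\kappa$ and $\tau$ is small, we have $h\le h_0/2$, and also $h\le\mu$ in case (a). By continuity, either $h=\tau$ or $p(h)=C_1/N$. By (3) or (7), respectively,
$$\omega_E(x^*,h)\le C(\tau+N^{-\alpha}).\tag{8}$$

*Step 4: a low score is available in every round.* Take the points $\bar x_i$ of Lemma 4 for $y=x^*$. Each cylinder $\mathcal C_E(\bar x_i,c_0h)$ lies in $\mathcal C_E(x^*,h)$, so its volume is at most $v(h)$. Consider the uniform lines in case (a) and the aimed lines otherwise. By Lemma 5, each of them meets this cylinder with probability at least $cp(h)$, conditionally on the past. Thus, except with probability
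$$M\exp\big(-cp(h)\lfloor K/4\rfloor\big)\le\delta/3,$$
the exploration lines contain points $x_i\in\mathcal C_E(\bar x_i,c_0h)$ for all $i$.

Apply Lemma 4 to $x_i'=\bar x_i+P(x_i-\bar x_i)$. Since $Px_i'=Px_i$, the resulting weights and the offsets $P(x_i-x^*)$ form an $E$-certificate for $x^*$ of radius $h$. For this certificate $\Delta=0$, so taking expectations in Lemma 1 gives
$$\sum_iw_if(x_i)\le f^*+C\big(\tau+\omega_E(x^*,h)\big).$$

Now let $V$ be the subspace of any round. By (5), we have $\mathcal C_E(x^*,h)\subset\mathcal C_V(x^*,2h)$, and $QP(x_i-x^*)$ is within $\tau$ of $Q(x_i-x^*)$. Linear maps preserve polynomial reproduction. Hence the same points and weights, with offsets $QP(x_i-x^*)$, form a $V$-certificate for $x^*$ of radius $2h$. The inclusion of cylinders also gives $\omega_V(x^*,2h)\le2^s\omega_E(x^*,h)$.

By (8), this certificate has score at most $f^*+C(\tau+N^{-\alpha})$. The accepted score is larger by at most $\tau$. Since $\alpha\le s$, we have $\tau\le\epsilon+N^{-\alpha}$, and (6) completes the proof. ∎

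**Proof of Lemma 3.** By density we may take $F$ to be a Schwartz function. Let $\phi(\xi)=\sum_iw_ie^{\mathrm i\langle\xi,u_i\rangle}$. Taylor expansion around one node gives
$$|\phi(\xi)|\le\|w\|_1\min\{1,(h|\xi|)^{n+1}\}\le\|w\|_1|\xi|^s\min\{h^s,|Q\xi|^{-s}\}.$$
Consider the function $z\mapsto\sum_iw_iF(u_i+z)$ on $V^\perp$. Its Fourier transform at $\xi''$ is a constant times $\int_V(\phi\hat F)(\xi'+\xi'')\,d\xi'$. As $2s>j$,
$$\int_V\min\{h^{2s},|\xi'|^{-2s}\}\,d\xi'=Ch^{2s-j}.$$
The Cauchy–Schwarz inequality in $\xi'$ and Plancherel's theorem bound the $L^2(V^\perp)$ norm of this function by $C\|w\|_1h^{s-j/2}B$. The Cauchy–Schwarz inequality on $A$ gives the claim. ∎

**Proof of Lemma 4.** Fix points $a_1,\dots,a_M\in\mathbb B(0,\rho/2)$ at which polynomial interpolation is uniquely solvable. Their Lagrange polynomials are bounded on $\mathbb B(0,1)$, uniformly under small perturbations of the points. The homothety $z\mapsto(1-h/4)y+(h/4)z$ fixes $y$ and maps $\mathcal X$ into itself. Let $\bar x_i$ be the image of $a_i$, and let $w_i$ be the value at $y$ of the $i$th Lagrange polynomial for the nodes $x_1',\dots,x_M'$. ∎

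**Proof of Lemma 1.** Put $x_0=y$, $u_0=0$, $w_0=-1$, $j=\dim V$, $\omega=\omega_V(y,h)$ and $\ell=2h/\rho$. Then $(n+1)\ell\le1/2$. We must bound $\sum_{i\ge0}w_if(x_i)$.

By Fubini's theorem, some fiber $S=\{x\in\mathcal X:Qx=z\}$ with $|z-Qy|\le h$ has $(d-j)$-dimensional volume at least $ch^{-j}|\mathcal C_V(y,h)|$. Therefore
$$h^{s-j/2}|S|^{-1/2}\le C\omega.\tag{9}$$
Since $|Qx_i-z|\le2h=\rho\ell$, convexity gives
$$(1-t)(S+Qx_i-z)\subset\mathcal X\qquad(\ell\le t\le1/2).\tag{10}$$

Define the radial extrapolation
$$\mathcal E_t(x)=\sum_{k=1}^{n+1}(-1)^{k+1}\binom{n+1}{k}f\big((1-kt)x\big).$$
It would equal $f(x)$ if $f$ were a polynomial. In particular its coefficients sum to one, so $|f(x)-\mathcal E_t(x)|\le Ct$. Let $t$ run through $\ell/2,\ell/4,\dots$, ending at the first value below $\tau$. Then
$$\sum_{i\ge0}w_if(x_i)=\sum_{i\ge0}w_i\mathcal E_\ell(x_i)+\sum_{i\ge0}\sum_tw_i\big(\mathcal E_t(x_i)-\mathcal E_{2t}(x_i)\big)+O(\tau).\tag{11}$$
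We compare each sum on the right with randomly translated stencils.

*First sum.* Draw $X$ uniformly from $S$. For $t=\ell,2\ell,\dots,(n+1)\ell$ and each $i$, add to the list the pair
$$(1-t)x_i,\qquad(1-t)(X+Qx_i-z).$$
Both points have the same image under $Q$, and they lie in $\mathcal X$ by (10). The second is within $\tau$ of $(1-t)(Qy+u_i)+(1-t)(X-z)$.

For fixed $t$, the weights $w_i$ and the nodes $(1-t)(Qy+u_i)$ form a stencil of diameter at most $4h$. The shift $(1-t)(X-z)$ is uniform on a subset of $V^\perp$ of volume at least $2^{-d}|S|$. Since $F$ is Lipschitz, Lemma 3 and (9) bound the absolute value of the first sum by $C(\Delta+\tau)$ plus a nonnegative variable of mean at most $C\omega$.

*Second sum.* Fix $x=x_i$ and let $A_t=\{v\in V^\perp:(1-t)x+v\in\mathcal X\}$. These sets are convex and contain $0$, and $|A_\ell|\ge2^{-d}|S|$ by (10). Contracting toward $x$ gives $A_{t'}\supset(t'/\ell)A_\ell$ for $t'\le\ell$. Contracting toward $0$ gives $A_{t'}\supset\frac12A_\ell$ for $\ell\le t'\le1/2$. Consequently, for $t\le\ell/2$,
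$$A_{t'}\supset(t/\ell)A_\ell\qquad\text{for all }t'\in[t,1/2].$$

The difference $\mathcal E_t(x)-\mathcal E_{2t}(x)$ applies to $f$ a stencil with bounded weights and diameter at most $Ct$. Its nodes have the form $(1-t')x$ with $t'\in[t,1/2]$. Draw $W$ uniformly from $(t/\ell)A_\ell$, and pair each node with its translate by $W$, which lies in $\mathcal X$. By Lemma 3 and (9), the absolute difference is at most $C\Delta$ plus a nonnegative variable of mean at most
$$Ct^{s-j/2}(t/\ell)^{-(d-j)/2}|S|^{-1/2}\le C(t/\ell)^\nu\omega.$$
There are $O(\log(1/\tau))$ values of $t$, and these means sum to at most $C\omega$. Substitution in (11) proves the lemma. ∎

**Proof of Lemma 2.** Choose $\ell=2^{-k}$ of order $c\zeta^{2/\gamma}$, and measure to within $\eta=c\zeta^2\ell$. Bisect $[x,x']$ a total of $k$ times, always keeping the half with the larger absolute measured increment. The last segment is parallel to $V^\perp$ and has length at most $2\ell$. Its true increment has absolute value at least $\ell(\zeta-2\eta)-2\eta\ge3\zeta\ell/4$. By the mean value theorem, it contains a point $u$ with $|(I-Q)\nabla F(u)|\ge3\zeta/8$.

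Let $u'$ be an endpoint of this segment. Let $g$ be the vector of forward difference quotients at $(1-\ell)u'$ with step $\rho\ell$. All points used lie in $\mathcal X$, and
$$|g-\nabla F(u)|\le C(\ell^\gamma+\eta/\ell)\le\zeta^2\le\zeta/8.$$
By Assumption 2, $\nabla F\in E$ on the interior of $\mathcal X$, and hence on $\mathcal X$ by continuity. The three claims follow. ∎

**Proof of Lemma 5.** *Part 1.* Choose a unit vector $e\in E$ with $P(x-a)=|P(x-a)|e$. Consider the points $x+\sigma e+w+\xi$ with
$$0\le\sigma\le\mu/6,\qquad w\in E^\perp,\ |w|\le\mu/6,\qquad \xi\in E\cap e^\perp,\ |\xi|\le r\mu/6.$$
They lie in $\mathcal X$, and the segment from $a$ to each of them meets $\mathcal C_E(x,r)$. They fill a volume $cr^{m-1}$ within distance $2$ of $a$. By polar coordinates, their directions from $a$ have measure at least $cr^{m-1}$.

*Reduction for aimed lines.* Write $Px=(1-\lambda)Pa+\lambda b$, with $\lambda\in[0,1]$ and $b$ on the boundary of $P\mathcal X$ in $E$. If $\lambda\le r/2$, then $a\in\mathcal C_E(x,r)$, and the claims follow from (3). Otherwise put $t=r/(4\lambda)\in[r/4,1/2]$. For any $v\in\mathcal X$ with $Pv=b$, the cylinder $\mathcal C'=\mathcal C_E(v,4t)$ satisfies
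$$(1-\lambda)a+\lambda\mathcal C'\subset\mathcal C_E(x,r).$$
So the line meets $\mathcal C_E(x,r)$ whenever $\pi(G)\in\mathcal C'$. Also $|\mathcal C'|\le\lambda^{-d}|\mathcal C_E(x,r)|$, and thus
$$t^{d+m-1}/|\mathcal C'|\ge c\,r^{d+m-1}/|\mathcal C_E(x,r)|.$$
It suffices to prove the stated bounds for $\mathbb P(\pi(G)\in\mathcal C')$, with $t$ and $\mathcal C'$ in place of $r$ and $\mathcal C_E(x,r)$.

*Part 2.* Take $v$ to be a vertex of $\{u\in\mathcal X:Pu=b\}$. Let $\Phi$ be the face of $\mathcal X$ that contains $v$ in its relative interior. Then $P$ is injective on $\Phi$. Since $b$ is a boundary point, $\dim\Phi\le m-1$.

The normal cone of $\Phi$ is orthogonal to $\Phi$ and has the complementary dimension. For $u\in\Phi$ and $z$ in that cone, $\pi(u+z)=u$. As there are finitely many faces,
$$\mathbb P\big(\pi(G)\in\Phi\cap\mathbb B(v,t)\big)\ge ct^{\dim\Phi}\ge ct^{m-1}.$$

*Part 3.* Put $e=b/|b|$ and $U=\mathbb Re\oplus E^\perp$. Since $0$ is interior to $P\mathcal X$, the point $v$ maximizes $\langle e,\cdot\rangle$ on $\mathcal X\cap U$. Define the cap
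$$D=\{u\in\mathcal X\cap U:\langle e,v-u\rangle\le t\}\subset\mathcal C_E(v,t).$$
For $w\in E^\perp$ and $\sigma\in[1,2]$, let $u$ be the projection of $z=v+\sigma e+w$ onto $\mathcal X\cap U$. Call $w$ *good* if $u\in D$ for all $\sigma\in[1,2]$. We first show that
$$\mathbb P(\pi(G)\in\mathcal C')\ge c\,t^{m-1}|A|\tag{12}$$
for every measurable set $A$ of good vectors of norm at most $1/\rho$.

The subspace $U$ meets the interior of $\mathcal X$. Hence the normal cone of $\mathcal X\cap U$ at $u$ is the normal cone of $\mathcal X$ at $u$ plus $U^\perp$ (Rockafellar, 1970, Corollary 23.8.1). So $\pi(z+\xi)=u$ for some $\xi\in U^\perp$. If $\xi\ne0$, testing the projection inequality at $\rho\xi/|\xi|\in\mathcal X$ gives $\rho|\xi|\le\langle z-u,u\rangle\le C$.

Since $\pi$ is 1-Lipschitz, $\pi(z+\xi')\in\mathcal C'$ for all $\xi'\in U^\perp$ with $|\xi'-\xi|\le t$. Now $\dim U^\perp=m-1$, and the Gaussian density is bounded below on bounded sets. Fubini's theorem on $U\oplus U^\perp$ gives (12).

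It remains to find two sets of good vectors. The projection inequality $\langle z-u,v-u\rangle\le0$ yields
$$\langle e,v-u\rangle\le\langle w,u-v\rangle-|u-v|^2.\tag{13}$$
The right side is at most $|w|^2/4$. Thus the ball of radius $\sqrt t$ in $E^\perp$ is good, and (12) gives the bound $ct^{(d+m-2)/2}$.

Next, let $D'=(I-P)D$ and $A=\frac t2(D'-D')^\circ$, where the polar is taken in $E^\perp$. Suppose that $w\in A$ and $u\notin D$. Let $u'\in[v,u]$ satisfy $\langle e,v-u'\rangle=t$. Dropping the quadratic term in (13) and rescaling gives $t\le\langle w,u'-v\rangle\le t/2$, a contradiction. So all vectors of $A$ are good. Their norm is at most $1/\rho$, because $D$ contains $(1-t)v+t(\mathbb B(0,\rho)\cap E^\perp)$.

By John's theorem, $D'$ contains an ellipsoid whose $d$-fold dilation about its center contains $D'$. The product of the volumes of a centered ellipsoid and its polar depends only on the dimension. Hence $|A|\ge ct^{d-m}/|D'|$. Finally,
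$$(1-t)D+t\big(\mathbb B(0,\rho)\cap E\big)\subset\mathcal C',$$
so $|\mathcal C'|\ge ct^m|D'|$. Now (12) gives the bound $ct^{d+m-1}/|\mathcal C'|$. ∎

### A.2 Lower Bounds

**Proof of Theorem 2.** We hide a bump in a random cylinder $\mathcal C=\mathcal C_E(v,h)$, with $h$ small. In cases (b) and (c), a shallow well confines the incumbent to the slab $|\langle e,x\rangle|\le\rho/4$, for a fixed unit vector $e\in E$. Call a line *admissible* if it meets this slab inside $\mathcal X$. In case (a), call every line admissible. We choose the law of $(E,v)$ so that

- (i) $|(I-P)(x-v)|\le CH$ for all $x\in\mathcal C$;
- (ii) each fixed admissible line meets $\mathcal C$ with probability at most $Ch^\kappa$.

*Case (a).* Fix $E$ and take $v$ uniform in $E\cap\mathbb B(0,\rho/2)$. Property (i) is trivial. For (ii), $v$ must be within $h$ of the projected line, which has probability at most $Ch^{m-1}$.

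*Case (b).* Fix a face $\Phi$ of dimension $m-1$, exposed by a unit vector $e$. Let $E$ be spanned by $e$ and the directions of $\Phi$, and take $v$ uniform in $\Phi$. Writing $x\in\mathcal X$ as a convex combination of vertices shows that $\operatorname{dist}(x,\Phi)\le C\langle e,v-x\rangle$. This gives (i), since $I-P$ is constant on $\Phi$.

We have $\langle e,v\rangle\ge\rho$, and $\mathcal C$ lies in the layer $\{x\in\mathcal X:\langle e,v-x\rangle\le h\}$, which does not depend on $v$. An admissible line that meets this layer has a unit direction $l$ with $|\langle e,l\rangle|\ge\rho/4$. Its part in the layer therefore has length at most $Ch$. So $Pv$ must be within $Ch$ of a fixed point, which gives (ii).

*Case (c).* Take $\rho=1$ and fix $e$. Let $E=\mathbb Re\oplus E'$, with $E'$ a uniformly random $(m-1)$-dimensional subspace of $e^\perp$. Take $v$ uniform among the unit vectors of $E$ with $\langle e,v\rangle\in[1/2,3/4]$. Points of $\mathcal C$ have $|Px|\ge1-h$, and hence $|(I-P)x|\le\sqrt{2h}$. This gives (i).

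An admissible chord that meets $\mathcal C$ has half-length $\lambda\ge1/16$. At distance $t$ from its midpoint, $|x|^2=1-\lambda^2+t^2$. So its points with $|x|\ge1-h$ are within $32h$ of an endpoint. One of the two fixed endpoints $z$ must therefore satisfy
$$|\langle e,z\rangle|\le4/5,\qquad|(I-P)z|\le C\sqrt h,\qquad|Pz-v|\le Ch.$$
By the first condition, the component of $z$ in $e^\perp$ has norm at least $3/5$. As $E'$ has codimension $d-m$ in $e^\perp$, the second condition has probability at most $Ch^{(d-m)/2}$. Given $E$, the third has probability at most $Ch^{m-1}$. This gives (ii).

*The objectives.* Fix a smooth radial function $\psi$ on $\mathbb R^d$, supported in the unit ball, with $0\le\psi\le1=\psi(0)$. Let $f_0=0$ in case (a), and $f_0(x)=-\theta\,\psi(4\langle e,x\rangle e/\rho)$ otherwise. Put
$$f(x)=f_0(x)-2\theta\,\psi\big(P(x-v)/h\big).$$
This function satisfies Assumption 2. In case (a), $v$ is a minimizer with margin $\rho/2$.

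By (i), we can multiply the bump by a smooth cutoff at scale $CH$ in the variable $(I-P)(x-v)$ without changing it on $\mathcal X$. Rescaling in Fourier space bounds the $H^s$ norm of the product by $C\theta h^{m/2-s}H^{(d-m)/2}$. A fixed cutoff extends $f_0$ with norm at most $C\theta$. By (4), Assumption 1 holds with $\theta=ch^{\kappa\alpha}$.

Take $h=cK^{-1/\kappa}$, so that the probability in (ii) is at most $1/(2K)$. Then $\theta$ is of order $K^{-\alpha}$, and we choose the constant of the theorem so that $\epsilon\le cK^{-\alpha}<\theta$.

*Indistinguishability.* Fix the method's randomness and run it on $f_0$. This run does not depend on $(E,v)$. Let $k$ be the first iteration whose incumbent leaves the slab. Put $k=K$ if there is none, and in case (a). The first $k$ lines are admissible, so with probability at least $1/2$ they all miss $\mathcal C$. On this event, the runs on $f$ and $f_0$ agree through iteration $k$.

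If the incumbent has left the slab, then $f(\hat x_k)=0$ while $f(0)=-\theta$, so (2) fails. Otherwise $k=K$ and $f(\hat x_K)\ge-\theta\ge f^*+\theta$. Averaging over the method's randomness yields a fixed pair $(E,v)$ with the required failure probability. ∎

**Proof of Theorem 3.** Fix $E$, take $v$ uniform on the sphere of radius $\rho/4$ in $E$, and let $h\le\rho/8$. Put
$$f(x)=c\,|Px|^2\big(|Px-v|^2-h^2\big).$$
For small $c$, a fixed cutoff shows that Assumption 1 holds. Outside $\mathcal C_E(v,h)$ we have $f\ge0=f(0)$, while $f(v)=-c\rho^2h^2/16$. Thus $x^*$ lies in this cylinder, and $Px^*$ is a minimizer with margin $\rho/2$.

Until a line meets the cylinder, the incumbent is $0$ with value $0$, so the directions do not depend on $v$. A fixed line through $0$ meets the cylinder with probability at most $Ch^{m-1}$. Take $h=cK^{-1/(m-1)}$ and apply a union bound. ∎

### A.3 Lines and Evaluations Together

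**Proof of Theorem 4.** The set $\mathcal X'$ is convex and contains $\mathbb B(x^*,3\mu/4)$. Apply Lemma 3 with $V=E$ and $A=E^\perp\cap\mathbb B(0,\mu/4)$. Translation by a vector of $A$ does not change $f$ at points of $\mathcal X'$. So every stencil in $\mathcal X'$ of diameter at most $h$ satisfies
$$\Big|\sum_iw_if(u_i)\Big|\le C\|w\|_1h^\beta.\tag{14}$$
The solver of Section 4.1 therefore needs only $O(\epsilon^{-1/\beta})$ nodes per line. Put $h=\epsilon^{1/\beta}$.

Run $\lceil C\log(2/\delta)\rceil$ phases. At the start of a phase, let $a$ be the incumbent and draw $Y_1,\dots,Y_m$ independently and uniformly from $\mathcal X'$. Then search $\lceil Ch^{1-m}\rceil$ lines with uniformly random directions in the affine hull $\mathcal A$ of $a,Y_1,\dots,Y_m$. The incumbent stays in $\mathcal A$ during the phase.

For the analysis, choose a unit vector $e\in E$ with $P(x^*-a)=|P(x^*-a)|e$. Let $t_1,\dots,t_m$ be the vertices of a centered regular simplex in $E\cap e^\perp$, with $|t_i|=\mu/4$. With probability at least $c$, each $Y_i$ is within a small constant distance of $x^*+\mu e/4+t_i$.

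On this event, the ray from $Px^*$ in direction $e$ meets the convex hull of the $PY_i$, and $Pa$ has distance at least $c$ from their affine hull. Hence the simplex $\operatorname{conv}(a,Y_1,\dots,Y_m)$ contains a point $x'$ with $Px'=Px^*$, which is a minimizer. The simplex has $m$-dimensional volume at least $c$ and diameter at most $2$, so it contains an $m$-dimensional ball of radius $c$.

After rescaling, Lemma 4 applies to this simplex at $x'$. It gives boundedly many balls of radius $ch$ in $\mathcal A\cap\mathcal X'\cap\mathbb B(x',h)$, and a constant bound $\Lambda'$ on the weights. Wherever the incumbent is, each line of the phase meets a given ball with probability at least $ch^{m-1}$. Thus a phase meets all the balls with conditional probability at least $c$. Some phase does so with probability at least $1-\delta/2$.

After the last phase, consider all $y\in\mathcal X'$, all finite families of searched points $x_i\in\mathbb B(y,h)$, and all weights with $\|w\|_1\le\Lambda'$ that reproduce polynomials at $y$. Minimize $\sum_iw_i\tilde f(x_i)$ over these choices to within $\epsilon$, and search a line through the resulting $y$. By (14), each such sum is within $C\epsilon$ of the corresponding $f(y)$. Since $y=x'$ is available, the regret is at most $C\epsilon$. Counting nodes and repetitions as in Section 4.1 gives the stated costs.

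For the lower bound, take $L\ge ch^{-m}$ bumps from case (a) of Theorem 2, with disjoint cylinders and depth $2\epsilon$, where now $h=C\epsilon^{1/\beta}$. Run an algorithm with $T$ evaluations on $f=0$. Some cylinder receives at most $3T/L$ evaluations in expectation and contains the output with probability at most $3/L$.

By the chain rule, the Kullback–Leibler divergence from this run to the run on the corresponding bump is at most $CT\epsilon^2/L$. Success on that bump requires the output to lie in its cylinder. Pinsker's inequality therefore forces $T\ge cL\epsilon^{-2}\ge c\epsilon^{-2-m/\beta}$. ∎
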